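# The Empirical Content of No Regret: Exact Convergence and Sharp Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lomys and Magnolfi (2024) show that no-regret play under incomplete information converges on average to the set of Bayes coarse correlated equilibria (BCCE). We strengthen this theorem to a condition on the law of observed actions that is both necessary and sufficient. An action process, however nonstationary, can arise under asymptotic no regret if and only if its one-step forecasts are the action marginals of consistent distributions whose averages approach the BCCE set. More generally, for Markov payoff states, we derive the least long-run regret compatible with any action process and construct play that attains it. These results yield the sharp identified set and confidence regions valid at all dates simultaneously. In a pricing game, BCCE restrictions exclude no parameter value, whereas ours identify the true one.

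**Keywords:** Algorithmic Pricing; No-Regret Learning; Bayes Coarse Correlated Equilibrium; Sharp Identification; Confidence Sequences.

**JEL Classification:** C1; C5; C7; D8.

## 1 Introduction

When prices and bids are set by learning algorithms, a natural behavioral assumption is that each algorithm eventually performs as well as its best fixed action. Lomys and Magnolfi (2024), henceforth LM, build an econometric method on this assumption, called asymptotic no regret (ANR). Their main theorem states that ANR holds if and only if the empirical distribution of actions, signals, and states converges to the set of Bayes coarse correlated equilibria (BCCE).

Signals and states are not observed. For actions, LM obtain one implication: action frequencies approach the set of BCCE predictions. The converse fails, because frequencies ignore the order in which actions occur. Past play may predict today's prices, but it cannot predict today's independent cost shocks, so predictable movements in prices cannot be attributed to costs.

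In this paper, we determine everything that ANR implies for observed actions. We assume neither stationarity nor convergence of play. There are three results.

First, we strengthen LM's theorem in their own model and prove the converse for observables (Theorem 1). The conditional distribution of each period's actions, given past actions, must be the marginal of a distribution consistent with the stage game. The averages of these distributions must approach the BCCE set. Every action process with this property is generated, exactly, by some ANR play.

Second, we allow Markov states and measure departures from ANR (Theorem 2). We define the *revealed regret* of an action process through a family of linear programs. Every play that generates the process incurs at least this regret, and one such play incurs exactly this regret, almost surely.

Third, we draw the econometric consequences. The total variation distance from the data's law to the laws produced by no-regret algorithms equals the probability that revealed regret is positive (Theorem 3). Given a bound on the algorithms' regret, we also construct confidence regions valid at all dates (Theorem 4). For stationary data, and for slowly adjusting play with i.i.d. states, they eventually exclude each parameter with positive revealed regret. LM leave open both inference from dated actions and inference with serially dependent states (their Appendices D.2 and B.4).

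The main difficulty is sufficiency. Regret is cumulative, so the right explanation of early actions may depend on actions that occur much later. We first choose the explanation in hindsight. We then show that it can be described with so little information that agents can draw it in advance without changing the law of their actions.

**Related Literature.** Convergence of no-regret play under complete information goes back to Foster and Vohra (1997) and Hart and Mas-Colell (2000). BCCE is the coarse version of the equilibrium notion of Bergemann and Morris (2016). When types are i.i.d. over time and agents see only their own type, Hartline, Syrgkanis, and Tardos (2015) and Fujii (2023) prove convergence to smaller sets, consisting of mixtures of strategy profiles. These results also concern time averages. Our framework accommodates their informational restriction, and the gain in our illustration survives it. Monnot and Piliouras (2017) show that every coarse correlated equilibrium is a limit of no-regret dynamics. Theorem 3 borrows the device of following a script with a no-regret fallback.

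Nekipelov, Syrgkanis, and Tardos (2015) introduced the smallest regret that rationalizes a bidding history, and Hartline, Wang, and Zhang (2025) study regret-based audits of pricing. In both, the unknown value or cost is fixed. Here it is a latent process. De Oliveira and Lamba (2025) use duality to characterize finite-horizon choices of a Bayesian agent. Gauthier, Bach, and Jordan (2026) develop anytime-valid tests of equilibrium play.

Our use of duality follows Galichon and Henry (2011) and Beresteanu, Molchanov, and Molinari (2011). Our multi-period programs are a form of causal transport (Backhoff, Beiglböck, Lin, and Zalashko, 2017). The entropy bound on forecast errors is familiar from the reputation literature (Gossner, 2011), and the coupling of Markov chains is Doeblin's.

**Road Map.** Section 2 sets up the model. Section 3 states the convergence results, Section 4 treats identification and inference, and Section 5 concludes. Appendix A contains the proofs.

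## 2 Empirical Model

### 2.1 Strategic Interaction

**Dynamic Environment.** There are finitely many agents $i$, with finite action sets $A_i$ and finite signal sets $T_i$. The set of payoff states $\Theta$ is finite. Write $A:=\prod_iA_i$, $T:=\prod_iT_i$, and $X:=T\times\Theta$. In period $n$, Nature draws $x_n=(t_n,\theta_n)$, agents choose $a_n$, and agent $i$ earns $u_i(a_n,\theta_n)$.

States follow an irreducible aperiodic Markov chain with transition matrix $\Psi$, and signals are drawn from $\pi(\cdot\mid\theta_n)$. Let
$$M(t,\theta\mid\theta'):=\Psi(\theta\mid\theta')\,\pi(t\mid\theta).$$
States are *i.i.d.* if all rows of $\Psi$ coincide. This is the setting of LM's Theorem 1, and we then regard $M$ as a distribution on $X$.

**Information.** Agent $i$ knows at most $y_i(x_n)$ about the current draw, where $y_i$ is a given map from which $t_i$ can be recovered. Let $S$ be the set of *rules* $s:X\to A$ whose $i$th component depends on $x$ only through $y_i(x)$, for every $i$. Constant rules belong to $S$.

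Information is *unrestricted* if $y_i(x)=x$ for all $i$. This case corresponds to LM, who let agents receive further signals about the state. The choice $y_i(x)=t_i$ corresponds to Hartline, Syrgkanis, and Tardos (2015).

**Structural Parameters.** A parameter $\lambda\in\Lambda$ determines $(u_i)_i$, $\pi$, $\Psi$, and the law of the initial state $\theta_0$. We suppress $\lambda$ when it is fixed.

**Definition 1 (Play).** *A play is a process $(a_n,x_n)_{n\ge1}$ and an initial state $\theta_0$ with the given law, adapted to a filtration $(\mathcal H_n)_{n\ge0}$, such that*
$$\mathbb P(x_n=x\mid\mathcal H_{n-1})=M(x\mid\theta_{n-1}),\qquad a_n=s_n(x_n),$$
*where $s_n\in S$ is $\mathcal H_{n-1}$-measurable.*

Agents may monitor the past and correlate their randomizations, which are included in $\mathcal H_{n-1}$. With unrestricted information, the definition requires only that $x_n$ be drawn from $M(\cdot\mid\theta_{n-1})$ given the history. To represent any such process, draw $s_n(x)$ in advance, for each $x$, from the conditional law of $a_n$ given the history and $x_n=x$.

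#### 2.1.1 Illustration: A Two-Seller Pricing Game

Two sellers each charge 4 or 8. Costs are private and i.i.d. across sellers and periods. They equal 0, 2, and 4 with probabilities $(1-\lambda)/4$, $3/4$, and $\lambda/4$, where $\lambda\in\Lambda=(0,1)$. At own and rival prices $(4,4)$, $(4,8)$, $(8,4)$, and $(8,8)$, the probability of a sale is $0.4$, $0.8$, $0.1$, and $0.3$. Profit is this probability times the margin. The gain from charging 8 instead of 4 is therefore:

| Cost | Rival charges 4 | Rival charges 8 |
|---|---|---|
| 0 | $-0.8$ | $-0.8$ |
| 2 | $-0.2$ | $0.2$ |
| 4 | $0.4$ | $1.2$ |

### 2.2 Asymptotic No Regret

Index the $d:=\sum_i|T_i||A_i|$ regret constraints by $e=(i,t_i',a_i')$. Define $r:A\times X\to\mathbb R^d$ by
$$r_e(a,t,\theta):=\mathbb 1\{t_i=t_i'\}\big[u_i((a_i',a_{-i}),\theta)-u_i(a,\theta)\big].$$
Let $K:=\max\|r\|_\infty$ and $r_n:=r(a_n,x_n)$. For $\nu\in\Delta(A\times X)$, let $r(\nu)$ be the mean of $r$ under $\nu$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the vector of ones.

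**Definition 2 (ANR).** *Let*
$$R_N:=\max\Big\{0,\ \max_e\frac1N\sum_{n\le N}r_{n,e}\Big\},\qquad \overline R:=\limsup_{N\to\infty}R_N.$$
*A play has ANR if $\overline R=0$ almost surely.*

### 2.3 Data-Generating Process

The researcher observes $a_1,a_2,\dots$, or equivalently the sequence of empirical action distributions $(q_N)$. The *action law* is the distribution $P$ of this sequence on $A^\infty$. The *forecast* for period $n$ is
$$p_n:=P(a_n=\cdot\mid a_1,\dots,a_{n-1})\in\Delta(A).$$

For $k\ge1$, the $b$th *$k$-block* consists of periods $(b-1)k+1,\dots,bk$. We write $a_b^k\in A^k$ for its actions and $p_b^k\in\Delta(A^k)$ for their conditional law given all earlier actions. Conditional laws at null histories are fixed arbitrarily. Forecasts depend only on $P$ and on observed actions.

## 3 Convergence under Asymptotic No Regret

### 3.1 Asymptotic No Regret and Equilibrium Paths

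Suppose states are i.i.d. A distribution $\nu\in\Delta(A\times X)$ is *consistent* if its marginal on $X$ is $M$. It is a *BCCE* if, in addition, $r(\nu)\le0$. Let $E(\lambda)$ be the set of BCCEs and $Q(\lambda)$ the set of their action marginals.

Let $Z_N$ be the empirical distribution of $(a_n,x_n)_{n\le N}$. LM's Theorem 1 says that ANR is equivalent to $\operatorname{dist}(Z_N,E(\lambda))\to0$ almost surely. Their Corollary 1 deduces that $\operatorname{dist}(q_N,Q(\lambda))\to0$.

Let $\mathcal N$ be the convex hull of the laws of $(s(x),x)$, for $s\in S$ and $x\sim M$. With unrestricted information, $\mathcal N$ is the set of all consistent distributions. Let $\mathcal N(p)$ consist of the elements of $\mathcal N$ with action marginal $p$. This polytope is nonempty, since it contains $p\otimes M$.

**Definition 3 (BCCE Path).** *A BCCE path along $(p_n)$ is a sequence $\nu_n\in\mathcal N(p_n)$ whose averages $\overline\nu_N:=\frac1N\sum_{n\le N}\nu_n$ satisfy $\operatorname{dist}(\overline\nu_N,E(\lambda))\to0$.*

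**Theorem 1 (Exact Convergence under ANR).** *Suppose states are i.i.d.*

*(a) A play has ANR if and only if, almost surely, there is a BCCE path along its forecasts such that $Z_N-\overline\nu_N\to0$.*

*(b) A probability measure $P$ on $A^\infty$ is the action law of an ANR play if and only if, $P$-almost surely, there is a BCCE path along its forecasts.*

Part (a) implies LM's convergence statements and adds a restriction for each period. Part (b) shows that ANR has no further implication for the law of actions.

### 3.2 Revealed Regret

We now allow Markov states. A *$k$-plan* $\sigma$ consists of an initial state in $\Theta$ and maps $\sigma_l:X^{l-1}\to S$ for $l=1,\dots,k$. Start the chain at that state and play $a_l=\sigma_l(x_1,\dots,x_{l-1})(x_l)$. Let $p^\sigma\in\Delta(A^k)$ be the resulting law of actions, and let $r^\sigma$ be the expectation of $\frac1k\sum_lr(a_l,x_l)$. The set $\Sigma_k$ of $k$-plans is finite.

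For weights $w\in\mathbb R^d_+$, the least weighted regret that explains $p\in\Delta(A^k)$ is
$$c_k(w,p):=\min\Big\{\sum_\sigma\mu_\sigma\,w\cdot r^\sigma:\ \mu\in\Delta(\Sigma_k),\ \sum_\sigma\mu_\sigma p^\sigma=p\Big\}.\tag{1}$$
The program is feasible because plans made of constant rules generate every point mass.

Regret incurred today enters the constraint at every later date. The relevant weights therefore decline over time. Let
$$W_B:=\{(w_1,\dots,w_B)\in(\mathbb R^d)^B:\ w_1\ge\dots\ge w_B\ge0,\ \|w_1\|_1\le1\},$$
$$G_B^k(\varepsilon):=\max_{w\in W_B}\frac1B\sum_{b\le B}\big[c_k(w_b,p_b^k)-\varepsilon\|w_b\|_1\big].$$
The function $G_B^k$ is nonnegative, nonincreasing, and 1-Lipschitz, and it vanishes at $\varepsilon=K$. Hence the following quantities are well defined and measurable, with values in $[0,K]$.

**Definition 4 (Revealed Regret).** *Let*
$$D_k:=\min\Big\{\varepsilon\ge0:\lim_{B\to\infty}G_B^k(\varepsilon)=0\Big\}.$$
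*The revealed regret is $D:=\sup_kD_k$.*

For given $P$ and $\lambda$, revealed regret is a function of the action sequence. To measure the persistence of states, run two independent copies of the state chain. Consider the first time $l\ge0$ at which their current states have identical rows in $\Psi$. Let $\tau$ be the largest expectation of this time over initial pairs. The product chain is irreducible, so $\tau<\infty$. With i.i.d. states, $\tau=0$.

**Theorem 2 (Least Regret Compatible with the Data).** *Let $P$ be any probability measure on $A^\infty$.*

*(a) Every play with action law $P$ satisfies $\overline R\ge D$ almost surely.*

*(b) Some play has action law $P$ and satisfies $\overline R=D$ almost surely.*

*(c) For all $k$, $D_k\le D\le D_k+2K\tau/k$ holds $P$-almost surely.*

*In particular, $P$ is the action law of an ANR play if and only if $P(D=0)=1$.*

With i.i.d. states, part (c) gives $D=D_1$, so one-period programs suffice.

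**Discussion.** A BCCE path may have to depend on future actions. To see this, let information be unrestricted and let agent 1 have equally likely types $+$ and $-$. Agent 2 has zero payoffs and actions $o,c,+,-$. Agent 1's action 0 pays zero. Action 1 pays zero against $o$ and one against $c$. Against a sign, it pays $-1$ to the type with that sign and zero to the other type.

Divide time into rounds, each much longer than all earlier rounds together. In the first half of a round, profiles are i.i.d. uniform on $\{(1,c),(0,o)\}$. In the second half, agent 1 plays 1 and agent 2 repeats a sign chosen by a fair coin. The types jointly gain $1/2$ per period in the first half, and the chosen type loses $1/2$ per period in the second. A BCCE path exists, but it must assign almost all first-half gains to the type that is chosen later. Thus sufficiency cannot be proved by choosing $\nu_n$ as a function of past actions.

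The proofs of Theorems 1 and 2 use no special property of $r$. They also apply to internal regret, with Bayes correlated equilibrium in place of BCCE.

### 3.3 Illustration: A Two-Seller Pricing Game

Let the true parameter be $\lambda_0=1/2$. Sellers with cost 0 charge 4, and sellers with cost 4 charge 8. Sellers with cost 2 independently charge 8 with a probability that rotates through $0$, $1/2$, and $1$. Each period's strategies form a Bayes Nash equilibrium, so play has ANR by the strong law of large numbers.

**Proposition 1.** *For this action law and every $\lambda\in(0,1)$, almost surely:*

*(a) $\operatorname{dist}(q_N,Q(\lambda))\to0$, even if $Q(\lambda)$ is restricted to mixtures of strategy profiles in which each seller uses only its own cost.*

*(b) Revealed regret under $\lambda$ is at least $|\lambda-1/2|/30$, even with unrestricted information.*

The limit sets of LM and of Hartline, Syrgkanis, and Tardos (2015) thus exclude no parameter. Theorem 2 excludes every parameter except the true one.

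## 4 Econometrics

### 4.1 Identification

Write $D(\lambda)$ for revealed regret under $\lambda$. By Theorem 2, the parameters under which ANR play can generate $P$ are exactly
$$\Lambda^\sharp:=\{\lambda\in\Lambda:P(D(\lambda)=0)=1\}.$$
With i.i.d. states, this set lies inside LM's identified set
$$\Lambda^*:=\{\lambda\in\Lambda:\operatorname{dist}(q_N,Q(\lambda))\to0\ \ P\text{-a.s.}\}.$$
In Proposition 1, $\Lambda^\sharp$ is a point and $\Lambda^*=\Lambda$.

One might hope to shrink $\Lambda^\sharp$ by requiring algorithms to have no regret in every environment. The next result shows that this gives no statistical gain.

An *algorithm* for agent $i$ maps past actions, signals, and states, together with $y_i(x_n)$, to a mixed action. It is a *no-regret algorithm* if agent $i$'s regrets vanish almost surely against all strategies of Nature and the other agents, who do not see its current randomization. Regret matching, run separately for each own signal, is one example (Hart and Mas-Colell, 2000, Theorem B).

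Let $\mathcal P(\lambda)$ be the set of action laws obtained under $\lambda$ when a profile of no-regret algorithms is drawn at date zero, independently of Nature. After that date the algorithms randomize independently. Write $\|P-P'\|_{\rm TV}:=\sup_C|P(C)-P'(C)|$.

**Theorem 3 (Distance to No-Regret Algorithms).** *For every $P$ and $\lambda$,*
$$\inf_{P'\in\mathcal P(\lambda)}\|P-P'\|_{\rm TV}=P(D(\lambda)>0).$$

Suppose a test rejects $\lambda$ with probability at most $\alpha$ under every fixed profile of no-regret algorithms. The same bound holds for mixtures of profiles. By Theorem 3, its rejection probability under $P$ is at most $\alpha+P(D(\lambda)>0)$, even if it uses the entire infinite sequence of actions.

### 4.2 Confidence Regions and Coverage

The dual of program (1) is
$$c_k(w,p)=\max\{f\cdot p:\ f\in\mathbb R^{A^k},\ f\cdot p^\sigma\le w\cdot r^\sigma\text{ for all }\sigma\in\Sigma_k\}.\tag{2}$$
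The vectors $p^\sigma$ include all unit vectors, so the maximum is attained at a vertex. Let $f_k(w,p)$ be the vertex given by the first optimal basis in a fixed ordering. Each vertex solves one of finitely many nonsingular linear systems, with right-hand side bounded by $K\|w\|_1$. Hence there is a constant $C_k\ge K$, depending on $\lambda$, such that $\|f_k(w,p)\|_\infty\le C_k$ whenever $\|w\|_1\le1$.

The researcher does not know the forecasts. She fixes a countable *library* of forecasters $F^1,F^2,\dots$. Forecaster $m$ has a block length $k_m$ and maps the actions preceding block $b$ to some $F_b^m\in\Delta(A^{k_m})$. The library *learns $P$ at length $k$* if
$$\inf_{m:\,k_m=k}\ \limsup_{B\to\infty}\frac1B\sum_{b\le B}\|F_b^m-p_b^k\|_1=0\qquad P\text{-a.s.}$$

As in LM, finite-sample inference uses a rate for regret. Fix a nonnegative, nondecreasing function $\rho(N)=o(N)$, which may depend on $\lambda$, and fix $\alpha\in(0,1)$. Let $W_{B,L}$ consist of the elements of $W_B$ whose entries are multiples of $1/L$.

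**Definition 5 (Confidence Region).** *The region $\widehat\Lambda_N$ consists of the $\lambda$ such that, for all positive integers $m,L\le N$ and $B\le N/k_m$, with $k=k_m$,*
$$\max_{w\in W_{B,L}}\frac1B\sum_{b\le B}f_k(w_b,F_b^m)(a_b^k)\ \le\ \frac{\rho(kB)}{kB}+C_k\sqrt{\frac8B\ln\frac{5(mLB)^2(B+1)^{dL}}{\alpha}}.\tag{3}$$

**Theorem 4 (Coverage and Sharpness).** *Fix $\lambda\in\Lambda$.*

*(a) For any library and any play under $\lambda$ with $\mathbb P(NR_N\le\rho(N)\text{ for all }N)\ge1-\beta$,*
$$\mathbb P\big(\lambda\in\widehat\Lambda_N\text{ for all }N\big)\ge1-\alpha-\beta.$$

*(b) Suppose the library learns $P$ at every length. Then, $P$-almost surely on $\{D(\lambda)>0\}$, $\lambda\notin\widehat\Lambda_N$ for all large $N$. If states are i.i.d. under $\lambda$, learning at length 1 suffices.*

Coverage does not depend on the quality of the library. For part (b), consider the *finite-memory library*. For every $k$ and $l$, it contains all maps from the last $l$ action profiles to rational points of $\Delta(A^k)$, with a fixed output until $l$ profiles are available.

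**Proposition 2.** *The finite-memory library:*

*(a) learns every stationary $P$ at every length;*

*(b) learns $P$ at length 1 if actions are adapted to a filtration $(\mathcal F_n)$ for which $g_n:=\mathbb P(a_n=\cdot\mid\mathcal F_{n-1})$ satisfies $\frac1N\sum_{n\le N}\|g_{n+1}-g_n\|_1\to0$ almost surely.*

With i.i.d. states, part (b) covers algorithms whose mixed strategies move in vanishing steps, even if play cycles forever. An example is full-feedback exponential weights with learning rate $n^{-1/2}$. The proof uses moving windows, as Hartline, Wang, and Zhang (2025) do for slowly changing price distributions. Any countable family of further laws, such as the law in Section 3.3, can be covered by adding their forecasts to the library.

Some learnability condition is unavoidable. In Section 3.3, take a typical price sequence and consider the point mass on it. Its revealed regret at $\lambda_0$ is positive, because deterministic prices are independent of costs. A procedure satisfying Theorem 4(b) for all laws would reject $\lambda_0$ on almost every sequence, and so would have no coverage.

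## 5 Conclusion

Convergence of action frequencies to BCCE predictions is only part of what no regret implies. The full implication is that revealed regret vanishes, and the difference can be as large as that between no identification and point identification.

The gain requires dated actions. Sharpness is relative to a model that, like LM's, places no upper bound on what agents observe about the past. We have treated finite, irreducible, aperiodic Markov states. An exact characterization for the more general state processes of LM's Appendix B remains open.

# Appendix

## A Proofs for Sections 3 and 4

We prove Theorem 2 before Theorem 1.

### A.1 Preliminaries

We use four elementary facts.

**(F1)** For $\|w\|_1\le1$, the function $c_k(w,p)$ is $K$-Lipschitz in $w$ by (1) and $C_k$-Lipschitz in $p$ by (2), both in the $\ell_1$ norm.

**(F2)** Rounding entries down to multiples of $1/L$ maps $W_B$ into $W_{B,L}$ and moves each $w_b$ by at most $d/L$. An element of $W_{B,L}$ has at most $L+1$ intervals of constancy, since each change lowers its norm by at least $1/L$. Its values lie in a finite grid that does not depend on $B$.

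**(F3)** For $w\in W_B$ and any vectors $v_b$, summation by parts with $w_{B+1}:=0$ gives
$$\sum_{b\le B}w_b\cdot v_b=\sum_{l\le B}(w_l-w_{l+1})\cdot\sum_{b\le l}v_b\le\max\Big\{0,\ \max_{l\le B,\,e}\sum_{b\le l}v_{b,e}\Big\}.$$

**(F4)** Partial sums of bounded martingale differences are $o(B)$ almost surely. Hence so is the largest absolute sum over a subinterval of $\{1,\dots,B\}$.

For fixed $k$, let $\overline r_b$ be the average of $r_n$ over the $b$th $k$-block.

**Lemma 1.** *In any play, let $(w,f)$ be bounded, $\mathcal H_{(b-1)k}$-measurable, and satisfy the constraints in (2). Then*
$$\mathbb E\big[f(a_b^k)-w\cdot\overline r_b\mid\mathcal H_{(b-1)k}\big]\le0.$$

**Proof.** Fix $(w,f)$ and $\theta_{(b-1)k}$. Consider the $k$-stage control problem with controls in $S$, transitions $M$, and terminal reward $f(a_b^k)-w\cdot\overline r_b$. Its state is the history of actions and draws within the block. By Definition 1, its backward-induction value, evaluated along the play, is a supermartingale.

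The initial value is attained by a deterministic policy. Under such a policy past actions are functions of past draws, so the policy is a plan $\sigma$. The initial value is therefore $f\cdot p^\sigma-w\cdot r^\sigma\le0$. ∎

**Lemma 2.** *In any play, for every $k$, almost surely,*
$$\max_{w\in W_B}\sum_{b\le B}\big[c_k(w_b,p_b^k)-w_b\cdot\overline r_b\big]=o(B).$$
*This holds with any function from $A\times X$ to a Euclidean space in place of $r$.*

**Proof.** Fix a rational vector $w\ge0$ with $\|w\|_1\le1$. Let $f_b:=f_k(w,p_b^k)$ and $Y_b:=f_b(a_b^k)-w\cdot\overline r_b$. By Lemma 1,
$$c_k(w,p_b^k)-w\cdot\overline r_b\le\big[f_b\cdot p_b^k-f_b(a_b^k)\big]+\big[Y_b-\mathbb E(Y_b\mid\mathcal H_{(b-1)k})\big].$$
The first bracket is a bounded martingale difference for the filtration generated by actions. The second is one for $(\mathcal H_{bk})_b$. By (F4), sums of the left side over subintervals of $\{1,\dots,B\}$ are at most $o(B)$. This holds almost surely for all rational $w$ simultaneously.

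By (F2), the maximum over $W_{B,L}$ is then $o(B)$ for each $L$. By (F1) and (F2), the maximum over $W_B$ exceeds it by at most $2KdB/L$. Both maxima are nonnegative, and $L$ is arbitrary. ∎

The next lemma turns solutions for separate horizons into one solution for all horizons.

**Lemma 3.** *Let $\kappa\ge0$. For each $j\ge1$, let $\mathcal Z_j$ be a nonempty finite set, and let $v_j(z)\in\mathbb R^d$, $z\in\mathcal Z_j$, satisfy $\|v_j(z)\|_\infty\le Cj^\kappa$. Extend $v_j$ linearly to $\Delta(\mathcal Z_j)$. Suppose*
$$V(J):=\max_{w\in W_J}\sum_{j\le J}\min_{z\in\mathcal Z_j}w_j\cdot v_j(z)=o(J^{\kappa+1}).\tag{4}$$
*Then there are $\gamma_j\in\Delta(\mathcal Z_j)$, measurable in the array $(v_j(z))_{j,z}$, such that*
$$\sum_{j\le J}v_j(\gamma_j)\le o(J^{\kappa+1})\,\mathbf 1.$$

**Proof.** *Finite horizons.* Consider the following zero-sum game. The minimizer picks $(\gamma_j)_{j\le J}$. The maximizer picks $\omega_1,\dots,\omega_J\in\mathbb R_+^d$ with $\sum_l\|\omega_l\|_1\le1$. The payoff is $\sum_l\omega_l\cdot\sum_{j\le l}v_j(\gamma_j)$.

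The substitution $w_j=\sum_{l\ge j}\omega_l$ maps the maximizer's strategies onto $W_J$. By the minimax theorem, the value is $V(J)\ge0$. For $J=2^h$, let $(\gamma_j^h)_{j\le2^h}$ be the first rational strategy, in a fixed enumeration, that guarantees $V(2^h)+1$. Define
$$\eta_g:=\sup_{h\ge g}\,(V(2^h)+1)\,2^{-h(\kappa+1)}.$$
These numbers are positive and decrease to zero, and
$$\sum_{j\le l}v_j(\gamma_j^h)\le\eta_g2^{h(\kappa+1)}\mathbf 1\qquad\text{for all }h\ge g,\ l\le2^h.\tag{5}$$

*Averaging across horizons.* Set $L_0:=1$. Set $L_g:=L_{g-1}+1$ if $2^{(\kappa+1)(L_{g-1}+1)}\le\eta_g^{-1/2}$, and $L_g:=L_{g-1}$ otherwise. Then $L_g\to\infty$ and $\eta_g2^{(\kappa+1)L_g}\to0$.

Let $U_g$ be the uniform distribution on $\{g+1,\dots,g+L_g\}$. It satisfies $\|U_g-U_{g-1}\|_1\le4/L_g\to0$. With $g(j):=\lceil\log_2j\rceil$, define
$$\gamma_j:=\sum_hU_{g(j)}(h)\,\gamma_j^h.$$
All these choices are measurable.

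Fix $J$ and let $g:=g(J)$. Replace $U_{g(j)}$ by $U_g$ for every $j\le J$, apply (5), and add the cost of the replacement. This gives
$$2^{-g(\kappa+1)}\sum_{j\le J}v_j(\gamma_j)\le\Big[\eta_g2^{(\kappa+1)L_g}+C\sum_{l=0}^g2^{-l(\kappa+1)}\|U_{g-l}-U_g\|_1\Big]\mathbf 1.$$
The first term tends to zero, and so does the second by dominated convergence. Since $2^g\le2J$, the claim follows. ∎

A plan names its own initial state, which may differ from the true one. The last lemma bounds the cost of this mismatch.

**Lemma 4.** *After any history, any $k$-plan $\sigma$ can be executed with rules in $S$ so that, conditionally on that history, the next $k$ action profiles have law $p^\sigma$, and the expected sum of the corresponding $r_n$ is at most $kr^\sigma+2K\tau\mathbf 1$.*

**Proof.** Maintain a shadow sequence $\tilde x_1,\dots,\tilde x_k$, started at the plan's initial state. At step $l$, let $s:=\sigma_l(\tilde x_1,\dots,\tilde x_{l-1})$.

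- If the previous shadow state and the previous true state have the same row in $\Psi$, use the rule $s$ and set $\tilde x_l$ equal to the true draw.
- Otherwise, draw $\tilde x_l$ in advance from $M$ given the previous shadow state, using independent randomness. Use the constant rule with value $s(\tilde x_l)$.

In both cases the shadow sequence moves according to $M$ and the action profile is $s(\tilde x_l)$. Hence actions have law $p^\sigma$, and the regret vectors computed with shadow draws have expected sum $kr^\sigma$.

Once the first case occurs, the two sequences coincide for the rest of the block. Until then they are independent copies of the chain. The second case therefore occurs at most $\tau$ times in expectation, and each occurrence changes a regret coordinate by at most $2K$. ∎

### A.2 Proof of Theorem 2

**Part (a).** Fix $k$. We have $\sum_{b\le l}(\overline r_b-\overline R\mathbf 1)\le l(R_{kl}-\overline R)\mathbf 1$. By (F3), $\sum_{b\le B}w_b\cdot(\overline r_b-\overline R\mathbf 1)\le o(B)$ uniformly on $W_B$. Adding the bound of Lemma 2 gives $G_B^k(\overline R)\to0$. Thus $D_k\le\overline R$ almost surely, for every $k$.

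**Parts (b) and (c).** Let $D^*:=\inf_k(D_k+2K\tau/k)$. Letting $k\to\infty$ shows that $0\le D^*\le D$. We construct a play with action law $P$ and $\overline R\le D^*$ almost surely. Part (a) then gives $\overline R=D=D^*$, which proves both (b) and (c).

*Step 1: Instructions and epochs.* An *instruction* is a pair $z=(k,w)$, where $k\ge1$ and $w\ge0$ is rational with $\|w\|_1\le1$.

By (2), $c_k(w,\cdot)$ is the maximum of finitely many linear functions. Triangulate $\Delta(A^k)$ so that this function is affine on each cell. Choose a solution of (1) at each vertex and interpolate affinely. This defines a Lipschitz map $\phi_z:\Delta(A^k)\to\Delta(\Sigma_k)$ such that $\phi_z(p)$ solves (1) for every $p$. Let
$$\hat r_z(p):=\sum_\sigma\phi_z(p)_\sigma\,r^\sigma,$$
and let $H_z$ be the Lipschitz constant of $\hat r_z$ from $\ell_1$ to $\ell_\infty$.

Choose nonempty finite sets $\mathcal Z_1\subseteq\mathcal Z_2\subseteq\cdots$ that exhaust the instructions. Let them grow slowly enough that $|\mathcal Z_j|$, and the largest values of $k$ and $H_z$ on $\mathcal Z_j$, are all $O(j)$.

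Divide time into consecutive *epochs*, where epoch $j$ has $j^8$ periods. Put $N_J:=\sum_{j\le J}j^8$. Let $\mathcal B_j(k)$ index the $k$-blocks contained in epoch $j$. These blocks miss fewer than $2k$ of its periods. For $z=(k,w)\in\mathcal Z_j$, define
$$v_j(z):=k\sum_{b\in\mathcal B_j(k)}\big[\hat r_z(p_b^k)+(2K\tau/k-D^*)\mathbf 1\big].$$
This is a measurable function of the action sequence, and it is $O(j^8)$ uniformly.

*Step 2: Choosing instructions in hindsight.* We verify (4) with $\kappa=8$ on every action sequence. Fix $k$ and $L$. For large $j$, the set $\mathcal Z_j$ contains $(k,w')$ for every $w'$ in the grid of (F2). If $w'$ is the rounding of $w$, then (F1) gives
$$w\cdot\hat r_{(k,w')}(p)\le c_k(w',p)+Kd/L\le c_k(w,p)+2Kd/L.$$
Let $\eta:=2Kd/L+(D_k+2K\tau/k-D^*)$, where the term in parentheses is nonnegative. For large $j$ and all $w_j\ge0$ with $\|w_j\|_1\le1$,
$$\min_{z\in\mathcal Z_j}w_j\cdot v_j(z)\le k\sum_{b\in\mathcal B_j(k)}\big[c_k(w_j,p_b^k)-D_k\|w_j\|_1\big]+\eta j^8.$$

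Given $w\in W_J$, assign to each of the first $B:=\lfloor N_J/k\rfloor$ blocks the weight of the epoch in which it starts. The result lies in $W_B$, and at most $J$ blocks cross an epoch boundary. Hence
$$V(J)\le kB\,G_B^k(D_k)+\eta N_J+O(J)=\eta N_J+o(N_J).$$
We can make $\eta$ arbitrarily small by the choice of $k$ and $L$, so (4) holds. Lemma 3 provides $\gamma_j\in\Delta(\mathcal Z_j)$, measurable in the entire action sequence, with $\sum_{j\le J}v_j(\gamma_j)\le o(N_J)\mathbf 1$.

*Step 3: Instructions barely change forecasts.* Define an auxiliary law $\Pi$ as follows. Draw the action sequence from $P$. Given that sequence, draw $z_j\sim\gamma_j$ independently across $j$.

Conditionally on the actions, the coordinates of $v_j(z_j)$ have variance $O(j^{16})$, and $\sum_jj^{16}/N_j^2<\infty$. Kolmogorov's strong law gives
$$\sum_{j\le J}v_j(z_j)\le o(N_J)\mathbf 1\qquad\Pi\text{-a.s.}\tag{6}$$

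For $b\in\mathcal B_j(k)$, let $\tilde p_b^k$ be the $\Pi$-conditional law of $a_b^k$ given the earlier actions and $z_1,\dots,z_j$. By Pinsker's inequality and the chain rule for mutual information $I$,
$$\sum_{b\in\mathcal B_j(k)}\mathbb E_\Pi\|\tilde p_b^k-p_b^k\|_1^2\le2\sum_{b\in\mathcal B_j(k)}I\big(z_1,\dots,z_j;\,a_b^k\mid a_1,\dots,a_{(b-1)k}\big)\le2\sum_{l\le j}\ln|\mathcal Z_l|.$$
The last expression is $O(j^2)$ and does not depend on $k$. Define
$$\xi_j:=\max_{z=(k,w)\in\mathcal Z_j}\ \frac{kH_z}{j^8}\sum_{b\in\mathcal B_j(k)}\|\tilde p_b^k-p_b^k\|_1.$$
Since $|\mathcal B_j(k)|\le j^8/k$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\Pi\,\xi_j^2\le\sum_{z=(k,w)\in\mathcal Z_j}\frac{kH_z^2}{j^8}\,O(j^2)=O(j^{-2}).$$
These bounds are summable, so
$$\xi_j\to0\qquad\Pi\text{-a.s.}\tag{7}$$

*Step 4: The play.* We now generate actions forward in time, using fresh randomness for each draw.

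- At the start of epoch $j$, draw $z_j=(k,w)$ from its $\Pi$-conditional law given earlier actions and instructions.
- At the start of each block $b\in\mathcal B_j(k)$, draw a plan from $\phi_{z_j}(\tilde p_b^k)$ and execute it by Lemma 4.
- In every other period of the epoch, draw an action profile from its $\Pi$-conditional law given earlier actions and $z_1,\dots,z_j$. Use the corresponding constant rule.

This is a play in the sense of Definition 1. By Lemma 4 and the constraint in (1), the actions of block $b$ have law $\tilde p_b^k$, conditionally on everything that precedes the draw of its plan. Thus every instruction, block, and remaining action has the conditional law prescribed by $\Pi$. By induction, actions and instructions have joint law $\Pi$. In particular, the action law is exactly $P$, and (6) and (7) hold in the play.

*Step 5: Its regret.* By Lemma 4, the sum of $r_n$ over a block $b$ used in epoch $j$ has conditional mean at most $k\hat r_{z_j}(\tilde p_b^k)+2K\tau\mathbf 1$.

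Condition on the history through the draw of $z_j$. The deviations of these block sums from their conditional means are martingale differences bounded by $2Kk$. Their total over the epoch has second moment $O(kj^8)=O(j^9)$. Since $\sum_jj^9/j^{16}<\infty$, this total is $o(j^8)$ almost surely. Periods outside the blocks contribute $O(j)$. Therefore, almost surely,
$$\sum_{n\in\text{epoch }j}r_n\le v_j(z_j)+j^8\big(D^*+\xi_j+o(1)\big)\mathbf 1.$$
Sum over $j\le J$ and use (6) and (7) to obtain $\limsup_JR_{N_J}\le D^*$. Since $r$ is bounded and $N_{J+1}/N_J\to1$, we conclude that $\overline R\le D^*$. ∎

### A.3 Proof of Theorem 1

With i.i.d. states, $\tau=0$ and $c_1(w,p)=\min\{w\cdot r(\nu):\nu\in\mathcal N(p)\}$.

**Part (a).** [$\Longleftarrow$] If $Z_N-\overline\nu_N\to0$ for a BCCE path, every limit point $\nu$ of $(Z_N)$ satisfies $r(\nu)\le0$. Hence $R_N\to0$.

[$\Longrightarrow$] Let $r'(a,x):=(\delta_{(a,x)},-\delta_{(a,x)})$, where $\delta$ denotes a point mass viewed as a vector. Apply Lemma 2 to $r'$ with $k=1$. Its conclusion is condition (4), with $\kappa=0$, for the vectors $r'(\nu)-r'(a_n,x_n)$, where $\nu$ ranges over the vertices of $\mathcal N(p_n)$.

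Almost surely, Lemma 3 then gives $\nu_n\in\mathcal N(p_n)$ with $\pm(\overline\nu_N-Z_N)\le o(1)\mathbf 1$. Thus $Z_N-\overline\nu_N\to0$. Every $\overline\nu_N$ is consistent, and ANR implies that every limit point $\nu$ satisfies $r(\nu)\le0$. By compactness, $(\nu_n)$ is a BCCE path.

**Part (b).** Necessity follows from (a). Conversely, a BCCE path satisfies $\sum_{n\le N}r(\nu_n)\le o(N)\mathbf 1$ and $c_1(w_n,p_n)\le w_n\cdot r(\nu_n)$. By (F3), $G_N^1(0)\to0$, so $D_1=0$. Theorem 2(c) gives $D=0$ almost surely, and Theorem 2(b) provides the play. ∎

### A.4 Proof of Proposition 1

Prices are independent across sellers and periods. The probability $\chi_n$ that a seller charges 8 rotates through $1/8$, $1/2$, and $7/8$.

**Part (a).** Almost surely, $q_N\to q$, where $q$ is the law of two prices that independently equal 8 with a common random probability $\chi$. This law is determined by $\mathbb E\chi=1/2$ and $\operatorname{Var}\chi=3/32$.

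Fix $\lambda$. The distribution on $\{\lambda/4,(\lambda+3)/4\}$ with mean $1/2$ has variance $(2-\lambda)(1+\lambda)/16>1/8>3/32$. Mix it with the point mass at $1/2$ to obtain variance $3/32$, and draw $\chi$ from this mixture independently of costs. Let cost 0 charge 4 and cost 4 charge 8. Let cost 2 charge 8 with probability $\omega:=(4\chi-\lambda)/3\in[0,1]$, independently across sellers given $\chi$. The action marginal is $q$.

Costs 0 and 4 play dominant actions. Given $\chi$, the gain of cost 2 from charging 8 is $0.4(\chi-1/2)$. Its two constraints are
$$\mathbb E[\omega(\chi-1/2)]\ge0\ge\mathbb E[(1-\omega)(\chi-1/2)].$$
They hold because the two expectations equal $\frac43\operatorname{Var}\chi$ and $-\frac43\operatorname{Var}\chi$.

**Part (b).** Let $\lambda>1/2$, and let $w$ be the unit vector for seller 1, cost 4, and deviation to price 8. This coordinate of $r$ is nonnegative, and it is at least $0.4$ when seller 1 has cost 4 and charges 4. When $\chi_n=1/8$, that event has probability at least $\lambda/4-1/8$ under every $\nu\in\mathcal N(p_n)$. Using the constant weights $w$,
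$$D\ge D_1\ge\tfrac13(0.4)(\lambda/4-1/8)=(\lambda-1/2)/30.$$
For $\lambda<1/2$, use cost 0, deviation to price 4, and the periods with $\chi_n=7/8$. This gives $D\ge(1/2-\lambda)/15$. ∎

### A.5 Proof of Theorem 3

**Lower bound.** We use the theorem of Blackwell and Dubins (1962). If $P''\ll P$ on $A^\infty$, then, $P''$-almost surely, the total variation distance between their conditional laws of the future, given the first $n$ coordinates, tends to zero.

Let $P'\in\mathcal P(\lambda)$, and let $D'$ be the revealed regret computed from its forecasts. By Theorem 2(a), $D'=0$ holds $P'$-almost surely. The measure $P\wedge P'$ has mass $1-\|P-P'\|_{\rm TV}$. If this mass is zero, there is nothing to prove. Otherwise, normalize the measure to obtain $P''$.

Since $P''\ll P$ and $P''\ll P'$, the block forecasts of $P$ and $P'$ merge $P''$-almost surely. By (F1), $D=D'=0$ holds $P''$-almost surely. Hence $P(D=0)\ge1-\|P-P'\|_{\rm TV}$.

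**Upper bound.** Take the play constructed in Section A.2, and fix $\eta>0$. In this play, $R_N\to0$ almost surely on $\{D=0\}$. By Egorov's theorem, there is a deterministic $\rho_\eta(N)=o(N)$ such that
$$\mathbb P\big(NR_N\le\rho_\eta(N)\text{ for all }N\big)\ge P(D=0)-\eta.\tag{8}$$

All auxiliary draws can be generated from one uniform seed $\zeta$, independent of Nature. Each $s_n$ is then a measurable function of $(\zeta,\theta_0,x_1,\dots,x_{n-1})$.

For each value of $\zeta$, give agent $i$ the following algorithm. It plays its component of $s_n$ until the first $N$ at which one of its own cumulative regrets exceeds $\rho_\eta(N)$. From then on it runs a fresh no-regret algorithm.

This is a no-regret algorithm for every $\zeta$. If it never switches, its cumulative regret is at most $\rho_\eta(N)$. If it switches, the periods before the switch contribute a finite amount.

Drawing $\zeta$ at date zero therefore gives a law $P'\in\mathcal P(\lambda)$. On the event in (8), nobody switches and the actions coincide with those of the original play. Thus $\|P-P'\|_{\rm TV}\le P(D>0)+\eta$. ∎

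### A.6 Proof of Theorem 4

**Part (a).** Fix $m$, $L$, $B$, and $w\in W_{B,L}$, and let $k=k_m$. Define
$$Y_b:=f_k(w_b,F_b^m)(a_b^k)-w_b\cdot\overline r_b.$$
These variables lie in $[-2C_k,2C_k]$ and have nonpositive conditional means by Lemma 1. By the Azuma–Hoeffding inequality, for every $\eta\in(0,1)$,
$$\mathbb P\Big(\frac1B\sum_{b\le B}Y_b>C_k\sqrt{8\ln(1/\eta)/B}\Big)\le\eta.$$

An element of $W_{B,L}$ is determined by the $dL$ counts $\#\{b:w_{b,e}\ge l/L\}$, so $|W_{B,L}|\le(B+1)^{dL}$. Take $\eta=\alpha/[5(mLB)^2(B+1)^{dL}]$. Since $(\sum_nn^{-2})^3<5$, the union of the exceptional events over all $(m,L,B,w)$ has probability at most $\alpha$.

If $NR_N\le\rho(N)$ for all $N$, then (F3) gives $\sum_{b\le B}w_b\cdot\overline r_b\le\rho(kB)/k$. Hence all inequalities (3) hold simultaneously with probability at least $1-\alpha-\beta$.

**Part (b).** Work on the probability-one event where the learning condition holds and (F4) applies to
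$$f_k(w,F_b^m)(a_b^k)-f_k(w,F_b^m)\cdot p_b^k,\qquad k=k_m,$$
for all $m$ and all rational $w\ge0$ with $\|w\|_1\le1$.

If $D>0$, then $D_k>0$ for some $k$. With i.i.d. states we may take $k=1$, by Theorem 2(c). Thus $\eta:=\limsup_BG_B^k(0)>0$. Choose $L$, and $m$ with $k_m=k$, such that
$$Kd/L<\eta/4,\qquad 2C_k\limsup_B\frac1B\sum_{b\le B}\|F_b^m-p_b^k\|_1<\eta/4.$$
By (F1) and the bound on $f_k$,
$$f_k(w,F_b^m)\cdot p_b^k\ge c_k(w,p_b^k)-2C_k\|F_b^m-p_b^k\|_1.$$
Round a maximizer of $G_B^k(0)$ as in (F2), and apply (F4) on each of its at most $L+1$ intervals of constancy. The left side of (3) then has upper limit at least $\eta/2$ as $B\to\infty$. The right side tends to zero. So (3) fails for some finite $B$, and $\lambda\notin\widehat\Lambda_N$ for all large $N$. ∎

### A.7 Proof of Proposition 2

**Part (a).** Extend $P$ to a two-sided stationary law. Let $h_l$ be the conditional law of $(a_1,\dots,a_k)$ given the preceding $l$ profiles. By martingale convergence, $\eta_l:=\sup_{l'\ge l}\|h_{l'}-h_l\|_1$ tends to zero almost surely and in mean.

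For $(b-1)k\ge l$, the distance between $p_b^k$ and the memory-$l$ forecast is at most $\eta_l$, evaluated at the sequence shifted by $(b-1)k$. By Birkhoff's theorem, the upper limit of the average distance is bounded by a random variable with mean $\mathbb E\eta_l$. Its infimum over $l$ is therefore zero almost surely. Finally, each memory-$l$ forecast can be approximated uniformly by rational ones.

**Part (b).** Let $F_n$ be the empirical distribution of the last $l$ action profiles. Writing $g_n-p_n=(g_n-\delta_{a_n})+(\delta_{a_n}-p_n)$ and applying (F4) twice gives
$$\sum_{n\le N}(g_n-p_n)\cdot(p_n-F_n)=o(N).$$
Consequently,
$$\sum_{n\le N}\|p_n-F_n\|_2^2\le\sum_{n\le N}\|g_n-F_n\|_2^2+o(N).$$
For $n>l$, decompose
$$F_n-g_n=\frac1l\sum_{j=1}^l(\delta_{a_{n-j}}-g_{n-j})+\frac1l\sum_{j=1}^l(g_{n-j}-g_n).$$
The second term is bounded, and its norm vanishes on average by assumption. In the squared norm of the first term, the cross products are martingale differences and vanish on average. The diagonal terms sum to at most $2/l$. Hence, almost surely,
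$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\|p_n-F_n\|_2^2\le\frac2l.$$
Since $l$ is arbitrary, the Cauchy–Schwarz inequality completes the proof. ∎
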